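\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Median Voter Theorem for the Schulze Rule\\ in the Multidimensional Spatial Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Schulze rule when the alternatives fill an open convex subset of $\R^d$ and a voter of type $\theta\in\R^d$ has utility $\theta\cdot x-g(x)$, where $g$ is differentiable and strictly convex and upper contour sets are compact. Euclidean and Cobb--Douglas preferences are special cases. If the distribution of types satisfies a smoothness condition, as every log-concave density does, then the whole Schulze relation is exactly the preference of the voter at the Tukey median. No symmetry is required. Condorcet's procedure of deleting the weakest propositions until no cycle remains yields the same complete ranking. For an arbitrary distribution, including a finite electorate, the two procedures still agree, and they elect exactly the ideal points of the Tukey medians. In finite elections, the median voter's ranking is the limit of the Schulze ranking as voters are sampled from a smooth distribution and the candidates become dense.
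\end{abstract}

\section{Introduction}

The median voter theorem of Black (1948) is the main positive result about majority rule. With Euclidean preferences on a line, it gives more than a winner: society compares any two alternatives as its median voter does. In two or more dimensions this conclusion needs an exceptional symmetry of the electorate (Plott, 1967; Davis, DeGroot and Hinich, 1972). When there is no majority equilibrium, any alternative can be reached from any other by a sequence of majority votes (McKelvey, 1976). The Schwartz set is then the whole space.

The oldest remedy for cycles is that of Condorcet (1785): delete the pairwise propositions with the least support until the rest are consistent, and accept what follows from the rest. Young (1988) objected that this can leave the outcome undetermined, and he read Condorcet as intending the Kemeny--Young rule. Fujishige, Goto and Nakada (2026) return to the idea of deletion. Their algorithm \textit{SuccessiveDicut} removes the weakest arcs and passes to the Schwartz set whenever a directed cut (dicut) appears. They prove that it returns the winner set of the Schulze rule (Schulze, 2011).

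We ask what successive deletion does to McKelvey's cycles. Where do the first dicuts appear, and what ranking do they leave? We work with utilities $\theta\cdot x-g(x)$ on an open convex subset of $\R^d$, where $g$ is differentiable and strictly convex and upper contour sets are compact.

Our main result, Theorem~\ref{thm:main}, is that deletion restores the median voter theorem in every dimension. Suppose that the distribution of types is \emph{regular}, a smoothness condition that involves no symmetry, and let $c$ be its Tukey median. Then
\[
x\text{ defeats }y\text{ under the Schulze rule}
\quad\Longleftrightarrow\quad
\text{the voter }c\text{ prefers }x\text{ to }y.
\]
The same equivalence holds for Condorcet's procedure, read literally. Thus the indeterminacy that concerned Young does not arise in this model, even when majority rule cycles through the entire space.

Two results accompany it. Theorem~\ref{thm:general} holds for every distribution of types, including finite electorates. The network stays strongly connected until the deletion reaches the min-max majority, and then it becomes acyclic at once. Theorem~\ref{thm:finite} concerns finitely many candidates. If they are dense enough and the ballots approximate a regular electorate, then the Schulze rule and Ranked Pairs approximately reproduce the median voter's ranking. No density requirement gives this guarantee for the Kemeny--Young rule, unless the electorate has a Condorcet winner.

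It is easy, and essentially known, that the median voter agrees with every proposition that survives deletion. The difficulty is the converse, that these propositions imply \emph{all} of her strict preferences. We prove it by constructing a circulation on her indifference surfaces. A dicut cannot cross an arc that carries a circulation, and we use this to show that the dicuts must follow those surfaces.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} proves the two exact theorems. Section~\ref{sec:finite} treats finite elections and the Kemeny--Young rule. Section~\ref{sec:discussion} gives a characterization of the ranking and shows that regularity cannot be dropped. The appendices contain standard tools and two routine proofs.

\subsection*{Related literature}

Our utilities belong to the intermediate preferences of Grandmont (1978). He, and Davis, DeGroot and Hinich (1972) in the Euclidean case, obtain a representative voter when every hyperplane through some type bisects the electorate. For regular electorates in our model, this is the case $q^*=1/2$ of Theorem~\ref{thm:main}.

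Without symmetry, the literature locates central \emph{outcomes}. Kramer (1977) shows that vote-maximizing competition approaches the min-max set. Caplin and Nalebuff (1988, 1991) bound the min-max majority by $64\%$ under concavity assumptions on the density. McKelvey (1986) bounds majority preference in terms of the yolk, which orders alternatives up to an error governed by its radius. Our Proposition~\ref{prop:basic} is a form of the arguments of Kramer and of Caplin and Nalebuff. We know of no earlier result that identifies the transitive closure of the min-max supermajority relation, or the Schulze relation, with one voter's preference in the absence of symmetry.

The general cycling theorem of McKelvey (1979) applies to strong simple games, which excludes supermajority rules. Austen-Smith and Banks (1999) extend it to such rules for the weak top cycle. On our narrower domain, Theorem~\ref{thm:general} gives paths of strict victories for every quota below the min-max majority. Building voting paths from reflections goes back to McKelvey (1976), and Bhattacharya and Ciardiello (2026) use it to study access to the majority core.

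Rousseeuw and Ruts (1999) connect the min-max majority with the depth of Tukey (1975). We also use two familiar ideas from the theory of depth: the extremal directions at a median are positively dependent, and they satisfy a first-order condition. See Nagy, Sch\"utt and Werner (2019) for a survey, which also discusses uniqueness of the median. We prove the versions that we need.

\section{The Schulze rule in the spatial model}\label{sec:model}

Let $X$ be a set of alternatives, and let $\gamma(x,y)$ be the share of voters who strictly prefer $x$ to $y$. We call it the \emph{support} of the arc $(x,y)$. A \emph{path} from $x$ to $y$ is a finite sequence $x=z_0,z_1,\dots,z_l=y$ with $l\ge1$, and it is a \emph{cycle} if $x=y$. Put
\[
\tau(x,y)=\sup_{\text{paths from }x\text{ to }y}\ \min_{1\le j\le l}\gamma(z_{j-1},z_j).
\]
The \emph{Schulze relation} is defined by $x\succ_S y$ if $\tau(x,y)>\tau(y,x)$. An alternative $y$ is a \emph{Schulze winner} if there is no $x$ with $x\succ_S y$.

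The \emph{cycle threshold} $\kappa=\sup_x\tau(x,x)$ is the least number such that the arcs with support above it contain no cycle. Condorcet's procedure keeps these arcs and takes their transitive closure. Accordingly, the \emph{Condorcet relation} is defined by $x\succ_C y$ if $\tau(x,y)>\kappa$. Since $\min\{\tau(x,y),\tau(y,x)\}\le\kappa$, we always have
\begin{equation}\label{eq:CS}
x\succ_C y\ \Longrightarrow\ x\succ_S y.
\end{equation}

The following assumptions hold throughout the paper. The sets $X$ of alternatives and $\Theta$ of types are nonempty open convex subsets of $\R^d$, where $d\ge1$. A voter of type $\theta\in\Theta$ has utility
\[
u_\theta(x)=\theta\cdot x-g(x),
\]
where $g:X\to\R$ is strictly convex and differentiable, hence continuously differentiable. The set $\{x\in X\mid u_\theta(x)\ge t\}$ is compact for every $\theta\in\Theta$ and $t\in\R$. Each type therefore has a unique \emph{ideal point}, the solution of $\nabla g(x)=\theta$. An \emph{electorate} is a Borel probability measure $\nu$ on $\Theta$, and
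\[
\gamma(x,y)=\nu\{\theta\mid u_\theta(x)>u_\theta(y)\}.
\]

Euclidean preferences correspond to $X=\Theta=\R^d$ and $g(x)=|x|^2/2$. Cobb--Douglas preferences $\sum_{j=0}^d\theta_j\log p_j$ over positive budget shares, with positive weights summing to one, correspond to $x_j=\log(p_j/p_0)$ and $g(x)=\log(1+\sum_{j=1}^d e^{x_j})$.

For $v\in\R^d\setminus\{0\}$ and $b\in\R$, let $F(v,b)=\nu\{\theta\mid v\cdot\theta>b\}$. This function is nonincreasing in $b$ and is unchanged when $(v,b)$ is multiplied by a positive number. By Fatou's lemma, $F$ and $\gamma$ are lower semicontinuous. If $x=p+sv$ with $s>0$, then
\begin{equation}\label{eq:gamma}
\gamma(x,p)=F\Bigl(v,\frac{g(x)-g(p)}{s}\Bigr).
\end{equation}
Define
\[
S(c)=\sup_{v\ne0}F(v,v\cdot c),\qquad q^*=\min_{c\in\R^d}S(c).
\]
The number $q^*$ is the \emph{min-max majority}, and $1-S(c)$ is the Tukey depth of $c$. The minimizers of $S$ are the \emph{Tukey medians}. They exist and lie in $\Theta$, and $q^*<1$ (Appendix~\ref{app:tools}).

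\begin{proposition}\label{prop:basic}
For every electorate, the following hold.
\begin{enumerate}
\item[(i)] If $\gamma(x,y)>q^*$, then $u_c(x)>u_c(y)$ for every Tukey median $c$.
\item[(ii)] For every $y\in X$ and every neighborhood $U\subseteq X$ of $y$, we have $\sup_{x\in U}\gamma(x,y)=S(\nabla g(y))$.
\end{enumerate}
\end{proposition}

We call an electorate \emph{regular} if $F$ is continuous and, at every point where $0<F<1$, it is differentiable with $\partial F/\partial b<0$. In a regular electorate hyperplanes have no mass, so $q^*\ge1/2$.

\begin{proposition}\label{prop:regular}
Suppose that $\nu$ has a density $f$ that is positive and continuous on an open convex set, vanishes outside it, and satisfies $f(\theta)\le B(1+|\theta|)^{-d-1}$ for some $B$. Then $\nu$ is regular.
\end{proposition}

This covers all log-concave densities, such as the uniform density on a convex body, and all finite mixtures of Gaussian densities. Both propositions are proved in Appendix~\ref{app:proofs}.

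\section{The median voter theorem}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
A regular electorate has a unique Tukey median $c$, and for all $x,y\in X$,
\[
x\succ_S y\quad\Longleftrightarrow\quad x\succ_C y\quad\Longleftrightarrow\quad u_c(x)>u_c(y).
\]
\end{theorem}

The first equivalence, and the description of the winners, need no regularity.

\begin{theorem}\label{thm:general}
For every electorate, the following hold.
\begin{enumerate}
\item[(i)] $\tau(x,y)\ge q^*$ for all $x,y\in X$, and $\kappa=q^*$.
\item[(ii)] The relations $\succ_S$ and $\succ_C$ coincide.
\item[(iii)] The Schulze winners are exactly the ideal points of the Tukey medians.
\end{enumerate}
\end{theorem}

In the language of SuccessiveDicut, no dicut appears while the deleted supports are below $q^*$. When the deletion reaches $q^*$, all losing alternatives are discarded together.

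\begin{example}\label{ex:triangle}
Let preferences be Euclidean, and let $\nu$ be uniform on an equilateral triangle. Then $c$ is the centroid and $q^*=5/9$, so every alternative loses to some majority. Exactly three half-planes bounded by lines through $c$ have mass $5/9$. Their boundaries are parallel to the sides.

If $|x-c|<|y-c|$, Theorem~\ref{thm:main} gives a path from $x$ to $y$ whose supports all exceed $5/9$. This holds even if a majority prefers $y$ to $x$. The path may have to be long. A surviving arc that barely changes the distance to $c$ is either very short or close to a reflection in one of the three lines, and these reflections generate a group of only six elements. The remaining directions are reached by accumulating many small deviations from exact reflections.
\end{example}

We will \emph{center} the model at a type $c\in\Theta$ by replacing $\theta$ with $\theta-c$ and $g(x)$ with $g(x)-c\cdot x$. No voter's utility changes. After centering, the chosen type is $0$, its utility is $-g$, and $g$ has compact sublevel sets. We call $g(x)$ the \emph{level} of $x$.

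\subsection{The shape of a dicut}

Both theorems rest on the next lemma. Its hypotheses say that certain arcs do not enter the set $R$. Its conclusion says that $R$ is bounded by a level surface.

\begin{lemma}\label{lem:dicut}
Suppose that $0\in\Theta$. Let $v_1,\dots,v_k$ be unit vectors with $\sum_i\lambda_iv_i=0$ for some $\lambda_1,\dots,\lambda_k>0$. Let $R\subseteq X$ be a nonempty open set on which $g$ is bounded above. Assume the following, where $p$ ranges over $R$, $x$ over $X$, and $s$ over the positive numbers.
\begin{enumerate}
\item[(a)] If $x=p+sv_i$ for some $i$ and $g(x)<g(p)$, then $x\in R$.
\item[(b)] For every $\varepsilon>0$ there is $r>0$ such that $x\in R$ whenever
\[
x=p+sv_1+w,\qquad |w|<rs,\qquad g(x)<g(p)-\varepsilon|w|.
\]
\end{enumerate}
Then $R=\{x\in X\mid g(x)<\sup_Rg\}$.
\end{lemma}

\begin{proof}
A strictly convex function has no maximum on an open set, so $g<\sup_R g$ on $R$. It remains to prove that
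\begin{equation}\label{eq:down}
p\in R,\quad g(x)<g(p)\quad\Longrightarrow\quad x\in R.
\end{equation}

\medskip\noindent\underline{Step 1: \eqref{eq:down} holds within almost every line parallel to $v_1$.}

Fix $i$ and a line $\ell$ parallel to $v_i$ that meets $X$. On the open interval $\ell\cap X$, the function $g$ is strictly convex and tends to $+\infty$ at both ends. Let $\mu$ be its minimum there. Each level $t>\mu$ is attained at exactly two points of $\ell$. We call the one farther in the direction $v_i$ the \emph{front} point, and the other the \emph{rear} point.

Let $E^-(\ell)$ be the set of levels whose rear point is in $R$, and $E^+(\ell)$ the set of levels whose front point is in $R$. Both are bounded open subsets of $(\mu,\infty)$. If $t\in E^-(\ell)$, then (a) puts every point of $\ell$ of level below $t$ in $R$. Together with openness, this gives
\[
E^-(\ell)=(\mu,\rho)\subseteq E^+(\ell)\qquad\text{for some }\rho\ge\mu.
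\]
Write $|E|$ for the Lebesgue measure of $E$. Changing variables on each of the two monotone branches of $g$, we obtain
\begin{equation}\label{eq:line}
\int_{R\cap\ell}v_i\cdot\nabla g=|E^+(\ell)|-|E^-(\ell)|\ge0.
\end{equation}
The set $R$ lies in a compact subset of $X$, so $\nabla g$ is integrable on $R$. By Fubini's theorem, $\int_Rv_i\cdot\nabla g\ge0$ for every $i$. On the other hand,
\begin{equation}\label{eq:circulation}
\sum_i\lambda_i\int_Rv_i\cdot\nabla g=\int_R\Bigl(\sum_i\lambda_iv_i\Bigr)\cdot\nabla g=0.
\end{equation}
Hence every one of these integrals vanishes.\footnote{This is the circulation mentioned in the introduction. On a level surface, send flow along the chords parallel to $v_i$, with density $\lambda_i$ per unit of cross-section. The net inflow at a point with outer unit normal $e$ is $\sum_i\lambda_iv_i\cdot e=0$.}

In particular, equality holds in \eqref{eq:line} for almost every line parallel to $v_1$. On such a line $E^+(\ell)=E^-(\ell)$, because $E^+(\ell)$ is open and any element at or above $\rho$ would add positive measure. Now let $p,x$ lie on this line with $p\in R$ and $g(x)<g(p)$. Then $g(p)\in E^-(\ell)$, and so $x\in R$.

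\medskip
From now on, all lines are parallel to $v_1$.

\medskip\noindent\underline{Step 2: \eqref{eq:down} holds within every line.}

Let $p,x\in\ell$ with $p\in R$ and $g(x)<g(p)$. Let $p'$ be the rear point of $\ell$ at some level strictly between $g(x)$ and $g(p)$. Then $x=p'+sv_1$ with $s>0$. There are arbitrarily small vectors $w$ such that Step~1 applies to the line $\ell-w$. For such a $w$, small enough, we have $p-w\in R$ and $g(p'-w)<g(p-w)$. Hence $p'-w\in R$. Moreover,
\[
x=(p'-w)+sv_1+w\qquad\text{and}\qquad g(x)<g(p'-w)-|w|
\]
for small $w$. Condition (b) with $\varepsilon=1$ gives $x\in R$.

\medskip\noindent\underline{Step 3: \eqref{eq:down} holds in general.}

Let $p\in R$ and $g(x)<g(p)$. By openness and strict convexity, the line through $p$ contains a point of $R$ at some level $t_0>g(p)$. Fix $t$ with $g(p)<t<t_0$. On the segment $[p,x]$ we have $g\le g(p)$. Hence there is $L>0$ such that all points within distance $L$ of this segment belong to $X$ and have level below $t$.

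Put $\varepsilon=(t_0-t)/(2|x-p|)$ and take $r$ from (b). Choose an integer $N$ so large that $w=(x-p)/N$ satisfies $|w|<2Lr$. For $j=0,\dots,N$, let $p_j^-$ and $p_j^+$ be the rear and front points of level $t_0-j(t_0-t)/N$ on the line through $p+jw$. They lie on opposite sides of $p+jw$, each at distance at least $L$ from it. Therefore, for $j<N$,
\[
p_{j+1}^+=p_j^-+s_jv_1+w\ \text{ with }s_j\ge2L,
\qquad
g(p_{j+1}^+)=g(p_j^-)-2\varepsilon|w|.
\]
By (b), $p_j^-\in R$ implies $p_{j+1}^+\in R$. Also, for every $j$, $p_j^+\in R$ implies $p_j^-\in R$: the open set $R$ contains a point just beyond $p_j^+$, that point has a higher level, and Step~2 applies.

By the choice of $t_0$, one of $p_0^-,p_0^+$ is in $R$. Induction gives $p_N^-\in R$. The point $x=p+Nw$ lies on the same line at a lower level, so $x\in R$.
\end{proof}

\subsection{Equivalence with Condorcet's procedure}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
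We first prove that $\tau\ge q^*$. This is trivial if $q^*=0$. Otherwise fix $q$ with $0\le q<q^*$. We claim that there are $c\in\Theta$, unit vectors $v_1,\dots,v_k$, and positive weights $\lambda_i$ such that
\begin{equation}\label{eq:surround}
\sum_i\lambda_iv_i=0\qquad\text{and}\qquad F(v_i,v_i\cdot c)>q\quad\text{for all }i.
\end{equation}

Choose a polytope $P\subset\Theta$ whose interior has mass above $q$. Since $S>q$ everywhere and $F$ is lower semicontinuous, each point of $P$ lies outside some closed half-space of mass above $q$. By compactness, finitely many such half-spaces $\{\theta\mid v_j\cdot\theta\ge b_j\}$, with $|v_j|=1$, have no common point in $P$. Let $c$ minimize
\[
\sum_j\bigl(\max\{b_j-v_j\cdot\theta,0\}\bigr)^2
\]
over $\theta\in P$. Put $\lambda_j=\max\{b_j-v_j\cdot c,0\}$ and $e=\sum_j\lambda_jv_j$.

Some $\lambda_j$ is positive, and $F(v_j,v_j\cdot c)>q$ whenever $\lambda_j>0$. If $e=0$, these indices give \eqref{eq:surround}. If $e\ne0$, the first-order condition gives $e\cdot(\theta-c)\le0$ on $P$, with strict inequality on its interior. Hence $F(-e,-e\cdot c)>q$. Adding the vector $-e/|e|$ with weight $|e|$ proves the claim.

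Center the model at $c$. By lower semicontinuity and monotonicity, there is $r>0$ such that
\begin{equation}\label{eq:slack}
F(v_i+w,b)>q\qquad\text{for all }i,\ |w|<r,\text{ and }b<r.
\end{equation}
Take any $x,y\in X$, possibly equal, and any $T>\max\{g(x),g(y)\}$. Let $R$ be the set of points with a path to $y$ whose supports all exceed $q$ and whose vertices all have level below $T$. This set is nonempty by Proposition~\ref{prop:basic}(ii), and open by lower semicontinuity of $\gamma$. By \eqref{eq:gamma} and \eqref{eq:slack}, it satisfies (a) and (b). Lemma~\ref{lem:dicut} gives $R=\{g<t\}$ for some $t\le T$.

Suppose that $t<T$. On a line parallel to $v_1$ that meets $R$, let $z$ be the front point of level $t$. Let $p\in R$ be the rear point of level $t-\delta$, for small $\delta>0$. The distance $|z-p|$ stays bounded away from zero as $\delta\to0$. For small $\delta$ we thus have $\gamma(z,p)=F(v_1,\delta/|z-p|)>q$. This puts $z$ in $R$, a contradiction. Hence $t=T$, so $x\in R$ and $\tau(x,y)>q$. Letting $q$ increase to $q^*$ gives $\tau\ge q^*$.

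By Proposition~\ref{prop:basic}(i), the arcs with support above $q^*$ contain no cycle. So $\kappa=q^*$, which completes (i). If $x\succ_S y$, then $\tau(x,y)>\tau(y,x)\ge\kappa$. Together with \eqref{eq:CS}, this proves (ii).

Consequently, $y$ is a Schulze winner if and only if no arc into $y$ has support above $q^*$. By Proposition~\ref{prop:basic}(ii), this means that $S(\nabla g(y))\le q^*$, that is, $\nabla g(y)$ is a Tukey median. This proves (iii).
\end{proof}

\subsection{Equivalence with the median voter's preference}

At the threshold $q^*$, the slack in \eqref{eq:slack} is no longer available. Regularity supplies a substitute: tilting an extremal half-space loses no mass to first order.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Center the model at a Tukey median. Recall that $1/2\le q^*<1$. The set
\[
D=\{v\mid |v|=1,\ F(v,0)=q^*\}
\]
is nonempty and compact. We claim that its convex hull contains $0$. If not, there is a vector $e$ with $v\cdot e>0$ for all $v\in D$. On the compact set of unit vectors with $v\cdot e\le0$ we have $F(v,0)<q^*$. Hence $F(v,t\,v\cdot e)<q^*$ on this whole set for some $t>0$. For unit vectors with $v\cdot e>0$ the same inequality holds, by monotonicity if $v\notin D$ and by $\partial F/\partial b<0$ if $v\in D$. Continuity on the unit sphere gives $S(te)<q^*$, a contradiction.

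Choose $v_1,\dots,v_k\in D$ and $\lambda_i>0$ with $\sum_i\lambda_iv_i=0$. By regularity,
\begin{equation}\label{eq:straight}
F(v_i,b)>q^*\qquad\text{for all }i\text{ and }b<0.
\end{equation}
The function $v\mapsto F(v,0)$ attains its maximum over $\R^d\setminus\{0\}$ at $v_1$, so its gradient vanishes there. Put $a=-\partial_bF(v_1,0)>0$. For each fixed $\varepsilon>0$, differentiability gives
\[
F(v_1+w,-\varepsilon|w|)=q^*+a\varepsilon|w|+o(|w|)\qquad\text{as }w\to0.
\]
Using monotonicity, and \eqref{eq:straight} when $w=0$, we find $r>0$, depending on $\varepsilon$, such that
\begin{equation}\label{eq:tilt}
F(v_1+w,b)>q^*\qquad\text{whenever }|w|<r\text{ and }b<-\varepsilon|w|.
\end{equation}

Next we show that the median is unique. Let $c'\ne0$. If $v_i\cdot c'<0$ for some $i$, then $S(c')>q^*$ by \eqref{eq:straight}. Otherwise $v_i\cdot c'=0$ for all $i$. Let $w$ be a small positive multiple of $-c'$. Then $(v_1+w)\cdot c'=-|c'||w|$, and \eqref{eq:tilt} with $\varepsilon=|c'|/2$ again gives $S(c')>q^*$.

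By Theorem~\ref{thm:general} and Proposition~\ref{prop:basic}(i), it remains to show that $g(x)<g(y)$ implies $\tau(x,y)>q^*$. Put
\[
R=\{p\in X\mid\tau(p,y)>q^*\}.
\]
This set is open, and $g<g(y)$ on it by Proposition~\ref{prop:basic}(i). Since $y$ does not minimize $g$, we have $\nabla g(y)\ne0$, and so $S(\nabla g(y))>q^*$. By Proposition~\ref{prop:basic}(ii), $R$ contains points arbitrarily close to $y$. Hence $\sup_Rg=g(y)$.

If $p\in R$ and $\gamma(z,p)>q^*$, then $z\in R$. By \eqref{eq:gamma}, condition (a) therefore follows from \eqref{eq:straight}, and condition (b) follows from \eqref{eq:tilt} applied to $w/s$. Lemma~\ref{lem:dicut} gives $R=\{g<g(y)\}$, which contains $x$.
\end{proof}

\section{Finite elections and the Kemeny--Young rule}\label{sec:finite}

In this section the electorate is regular, $c$ is its Tukey median, and $x^*$ is the ideal point of $c$. A \emph{finite election} consists of a finite set $A\subset X$ of candidates and finitely many ballots, each a linear order on $A$. Let $\hat\gamma(x,y)$ be the share of ballots that place $x$ above $y$. The election is \emph{$\eta$-accurate} if $|\hat\gamma-\gamma|\le\eta$ on $A\times A$. Its Condorcet and Schulze relations are computed from $\hat\gamma$, using only paths within $A$.

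Ranked Pairs (Tideman, 1987) considers the arcs in order of decreasing support and accepts each one that closes no cycle. It accepts every arc above the cycle threshold, however ties are broken. Every such arc is also a defeat under Split Cycle (Holliday and Pacuit, 2023), since it is a weakest arc of no cycle. Thus, if $x$ is above $y$ in the Condorcet relation, then $x$ is above $y$ under the Schulze rule and Ranked Pairs, and $y$ is not a Split Cycle winner.

\begin{theorem}\label{thm:finite}
Let the electorate be regular, let $K\subset X$ be nonempty and compact, and let $\delta>0$. There are $\eta>0$ and finitely many nonempty open sets $O_1,\dots,O_k\subseteq X$ with the following property. In every $\eta$-accurate election whose candidate set $A$ meets each $O_j$, the Condorcet relation places $x$ above $y$ whenever
\[
x\in A\cap K,\qquad y\in A,\qquad u_c(x)\ge u_c(y)+\delta.
\]
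\end{theorem}

\begin{proof}
Choose a polytope $P\subset\Theta$ with $\nu(P)>q^*$. Let $K'$ be the union, over the vertices $\theta$ of $P$, of the compact sets $\{y\mid u_\theta(y)\ge\min_Ku_\theta\}$. If $x\in K$ and $y\notin K'$, then every vertex of $P$ strictly prefers $x$ to $y$. Utility is affine in the type, so every type in $P$ does too. Thus $\gamma(x,y)\ge\nu(P)$ for these pairs.

The remaining pairs lie in the compact set
\[
Q=\{(x,y)\in K\times K'\mid u_c(x)\ge u_c(y)+\delta\}.
\]
For each pair in $Q$, Theorem~\ref{thm:main} gives a path $z_0,\dots,z_l$ whose supports exceed $q^*$. By lower semicontinuity, there are $\eta'>0$ and open neighborhoods $U_j$ of $z_j$ such that $\gamma>q^*+2\eta'$ on every $U_{j-1}\times U_j$. Finitely many of the sets $U_0\times U_l$ cover $Q$. Let $O_1,\dots,O_k$ be all the neighborhoods belonging to these finitely many paths. Choose $\eta>0$ smaller than their numbers $\eta'$ and smaller than $(\nu(P)-q^*)/2$.

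In an election as in the statement, every relevant pair is now joined by a path in $A$ on which $\hat\gamma>q^*+\eta$. Every cycle in $A$ has an arc with $\gamma\le q^*$, and hence with $\hat\gamma\le q^*+\eta$. So the whole path lies above the cycle threshold of the election.
\end{proof}

The theorem places no restriction on the number or the positions of the other candidates. As long as the election remains $\eta$-accurate, further entrants cannot overturn these comparisons.

\begin{corollary}\label{cor:limit}
Draw $n$ voters independently from a regular electorate and $m$ candidates independently from a density that is positive on $X$. Let each voter rank the candidates by utility, breaking ties arbitrarily. Almost surely, as $m,n\to\infty$ at any relative speed, the following hold.
\begin{enumerate}
\item[(i)] All Schulze, Ranked Pairs and Split Cycle winners converge to $x^*$.
\item[(ii)] The share of pairs of candidates that the Schulze relation orders as $u_c$ does tends to one. The same holds for Ranked Pairs.
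\end{enumerate}
\end{corollary}

\begin{proof}
For $x\ne y$, the share $\hat\gamma(x,y)$ lies between the empirical masses of an open half-space and its closure. Both have $\nu$-mass $\gamma(x,y)$. By fact (T3) of Appendix~\ref{app:tools}, for every $\eta>0$ the election is $\eta$-accurate once $n$ is large, whatever the candidates. Almost surely the sequence of candidates is dense in $X$. So Theorem~\ref{thm:finite} eventually applies, for each $K$ and $\delta$.

For (i), let $K$ be a closed ball around $x^*$ on which $u_c\ge u_c(x^*)-\delta$. Eventually $A$ meets $K$, and every winner $y$ satisfies $u_c(y)>u_c(x^*)-2\delta$. These upper contour sets shrink to $x^*$ as $\delta\to0$.

For (ii), each level set of $u_c$ meets every line in at most two points, and so has Lebesgue measure zero. Hence we can choose $K$ and $\delta$ so that two random candidates lie in $K$ and differ in utility by at least $\delta$ with probability as close to one as we wish. The strong law of large numbers for $U$-statistics completes the proof.
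\end{proof}

The Kemeny--Young rule selects a linear order $\triangleright$ on $A$ that maximizes $\sum_{x\triangleright y}\hat\gamma(x,y)$. If $q^*=1/2$, every hyperplane through $c$ bisects the electorate. Majority preference is then already the preference of $c$, and $x^*$ is a Condorcet winner. In every other case, the analogue of Theorem~\ref{thm:finite} fails for this rule.

\begin{proposition}\label{prop:kemeny}
Let the electorate be regular with $q^*>1/2$. There are $\eta>0$ and a neighborhood $U$ of $x^*$ such that every finite $A_0\subset X$ is contained in a finite $A\subset X$ with the following property. In every $\eta$-accurate election on $A$, no Kemeny--Young ranking has its top candidate in $U$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:basic}(ii), some $y$ has $\gamma(y,x^*)>1/2$. Choose $\eta>0$ and disjoint open sets $V\ni y$ and $U\ni x^*$ with $\gamma>1/2+2\eta$ on $V\times U$. Form $A$ by adding $N>|A_0|/(2\eta)$ new points of $V$ to $A_0$. If a ranking has $z\in U$ at the top, moving $z$ to the bottom changes its score by
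\[
\sum_{x\in A\setminus\{z\}}\bigl(\hat\gamma(x,z)-\hat\gamma(z,x)\bigr)\ge2\eta N-|A_0|>0.
\]
So that ranking is not optimal.
\end{proof}

This separates the two readings of Condorcet that Fujishige, Goto and Nakada (2026) compare. For a regular electorate and increasingly dense sets of candidates, successive deletion has a limit that depends only on the voters. Unless there is a Condorcet winner, Young's reading can be kept away from that limit by the choice of candidates.

\section{Discussion}\label{sec:discussion}

\subsection{A characterization of the ranking}

The main theorem can be restated without reference to any procedure. Say that a weak order on $X$ \emph{respects the quota} $q$ if it places $x$ strictly above $y$ whenever $\gamma(x,y)>q$. Asking for the lowest possible quota is close in spirit to the supermajority efficiency of Nehring and Pivato (2019).

\begin{corollary}
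For a regular electorate, no weak order respects a quota below $q^*$. Exactly one continuous weak order respects the quota $q^*$, namely the preference of the Tukey median voter.
\end{corollary}

\begin{proof}
For $q<q^*$, Theorem~\ref{thm:general}(i) gives a cycle whose supports exceed $q$. The median voter's preference respects $q^*$ by Proposition~\ref{prop:basic}(i). By Theorem~\ref{thm:main} and transitivity, any weak order that respects $q^*$ places $x$ strictly above $y$ whenever $u_c(x)>u_c(y)$. If $x\ne y$ and $u_c(x)=u_c(y)$, every point of the open segment between them has higher utility, and so is placed above both. Letting this point tend to $x$ and to $y$, continuity forces indifference between $x$ and $y$.
\end{proof}

\subsection{The role of regularity}

A bounded density with convex support and a unique median is not enough for Theorem~\ref{thm:main}.

\begin{example}
Take Euclidean preferences in the complex plane. Divide the unit disc into six equal sectors, starting at the positive real axis. Give them masses $2/9$ and $1/9$ alternately, spread uniformly. Three half-planes bounded by lines through $0$ have mass $5/9$. Call their inward unit normals \emph{extremal}. If a unit vector $v$ makes angle $\alpha$ with the nearest extremal vector, then $F(v,0)=5/9-\alpha/(3\pi)$. The extremal vectors are $120^\circ$ apart, so $0$ is the unique Tukey median and $q^*=5/9$.

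Let $p$ and $x=p+sv$ lie in the unit disc, with $s>0$ and $\gamma(x,p)>5/9$. Put $b=(g(x)-g(p))/s$, which is negative by Proposition~\ref{prop:basic}(i). Since the density is bounded,
\[
5/9<F(v,b)\le5/9-\alpha/(3\pi)+O(|b|),
\]
and hence $\alpha=O(|b|)$.

Let $\psi(z)=\operatorname{Re}z^3$, and write the midpoint of $p$ and $x$ as $bv+tv^\perp$. The quotient $(\psi(x)-\psi(p))/s$ is a polynomial in the bounded variables $v,b,t,s$. It vanishes when $v$ is extremal and $b=0$, because $\psi$ is invariant under reflection in the three boundary lines. Therefore
\[
|\psi(x)-\psi(p)|=O\bigl(s(\alpha+|b|)\bigr)=O\bigl(g(p)-g(x)\bigr),
\]
with absolute constants. For a small fixed $\varepsilon>0$, the function $h=g+\varepsilon\psi$ thus satisfies $h(x)<h(p)$ for every such arc.

Now take $y=-1/2$ and $x=1/2-\delta$ with $\delta>0$ small. Then $g(x)<g(y)$ but $h(x)>h(y)$. A path to $y$ with supports above $5/9$ stays in the disc, so it cannot start at $x$. By Theorem~\ref{thm:general}, $x$ does not defeat $y$, although the median voter prefers $x$.
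\end{example}

Here tilting an extremal half-plane loses mass to first order. The small deviations that were almost free in Example~\ref{ex:triangle} are no longer so.

\subsection{Remaining issues}

Theorem~\ref{thm:finite} is qualitative, and we give no bound on the number of voters or candidates that it needs. Our proof also uses the fact that types and alternatives have the same dimension, so that every direction in the type space is available as a move. We do not know what the Schulze relation looks like when voters differ in more ways than alternatives do, for example when they also weight the issues differently.

\appendix

\section{Toolkit from convexity and probability}\label{app:tools}

\begin{enumerate}
\item[(T1)] For every probability measure on $\R^d$, the Tukey depth attains its maximum, and this maximum is at least $1/(d+1)$ (Rousseeuw and Ruts, 1999). Thus $q^*\le d/(d+1)$. If $c\notin\Theta$, separation gives $v$ with $v\cdot\theta>v\cdot c$ on $\Theta$, so $S(c)=1$. Hence all Tukey medians lie in $\Theta$.

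\item[(T2)] For every $q<1$ there is a polytope $P\subset\Theta$ whose interior has mass above $q$. Indeed, take a compact subset of $\Theta$ of mass above $q$, cover it by the interiors of finitely many closed cubes contained in $\Theta$, and take their convex hull.

\item[(T3)] For independent samples from any probability measure on $\R^d$, the empirical masses of half-spaces converge to their true masses almost surely, uniformly over all open and closed half-spaces (Vapnik and Chervonenkis, 1971).
\end{enumerate}

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) Let $v=x-y\ne0$ and $b=g(x)-g(y)$. If $u_c(x)\le u_c(y)$, then $v\cdot c\le b$. Hence $\gamma(x,y)=F(v,b)\le F(v,v\cdot c)\le q^*$.

(ii) Fix $v\ne0$. By convexity, the quotient $(g(y+sv)-g(y))/s$ is at least $v\cdot\nabla g(y)$ and tends to it as $s\downarrow0$. By \eqref{eq:gamma}, monotonicity and lower semicontinuity, $\gamma(y+sv,y)$ is at most $F(v,v\cdot\nabla g(y))$ and tends to it. Take the supremum over $v$.
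\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Hyperplanes have no mass, so $F$ is continuous by dominated convergence. Suppose that $0<F(v,b_0)<1$. After rotating and scaling, we may take $v$ to be the last coordinate vector. By homogeneity, it suffices to differentiate
\[
F((w,1),b)=\int_{\R^{d-1}}\Bigl(\int_{b-w\cdot z}^\infty f(z,t)\,dt\Bigr)dz
\]
at $(w,b)=(0,b_0)$. Let $C$ be the open convex set on which $f>0$. The hyperplane $t=b_0$ meets $C$, because there is mass on both sides of it. Its intersection with the boundary of $C$ is therefore the relative boundary of a convex set, which has $(d-1)$-dimensional measure zero.

So for almost every $z$, the inner integral is differentiable at $(0,b_0)$, with gradient $f(z,b_0)(z,-1)$. It is also Lipschitz in $(w,b)$ with constant $B(1+|z|)^{-d}$, which is integrable over $\R^{d-1}$. By dominated convergence, $F$ is differentiable at this point, and $\partial F/\partial b=-\int f(z,b_0)\,dz<0$.
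\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Austen-Smith, D. and J. S. Banks (1999): ``Cycling of Simple Rules in the Spatial Model,'' \emph{Social Choice and Welfare}, 16, 663--672.

Bhattacharya, A. and F. Ciardiello (2026): ``On Accessibility of the Core in Multidimensional Spatial Majority Voting Situations,'' arXiv:2609.10029.

Black, D. (1948): ``On the Rationale of Group Decision-Making,'' \emph{Journal of Political Economy}, 56, 23--34.

Caplin, A. and B. Nalebuff (1988): ``On 64\%-Majority Rule,'' \emph{Econometrica}, 56, 787--814.

Caplin, A. and B. Nalebuff (1991): ``Aggregation and Social Choice: A Mean Voter Theorem,'' \emph{Econometrica}, 59, 1--23.

Condorcet, Marquis de (1785): \emph{Essai sur l'application de l'analyse \`a la probabilit\'e des d\'ecisions rendues \`a la pluralit\'e des voix}, Paris: Imprimerie Royale.

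Davis, O. A., M. H. DeGroot and M. J. Hinich (1972): ``Social Preference Orderings and Majority Rule,'' \emph{Econometrica}, 40, 147--157.

Fujishige, S., L. Goto and S. Nakada (2026): ``A New Method for Finding the Schulze Winner Set,'' arXiv:2606.02213.

Grandmont, J.-M. (1978): ``Intermediate Preferences and the Majority Rule,'' \emph{Econometrica}, 46, 317--330.

Holliday, W. H. and E. Pacuit (2023): ``Split Cycle: A New Condorcet-Consistent Voting Method Independent of Clones and Immune to Spoilers,'' \emph{Public Choice}, 197, 1--62.

Kramer, G. H. (1977): ``A Dynamical Model of Political Equilibrium,'' \emph{Journal of Economic Theory}, 16, 310--334.

McKelvey, R. D. (1976): ``Intransitivities in Multidimensional Voting Models and Some Implications for Agenda Control,'' \emph{Journal of Economic Theory}, 12, 472--482.

McKelvey, R. D. (1979): ``General Conditions for Global Intransitivities in Formal Voting Models,'' \emph{Econometrica}, 47, 1085--1112.

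McKelvey, R. D. (1986): ``Covering, Dominance, and Institution-Free Properties of Social Choice,'' \emph{American Journal of Political Science}, 30, 283--314.

Nagy, S., C. Sch\"utt and E. M. Werner (2019): ``Halfspace Depth and Floating Body,'' \emph{Statistics Surveys}, 13, 52--118.

Nehring, K. and M. Pivato (2019): ``Majority Rule in the Absence of a Majority,'' \emph{Journal of Economic Theory}, 183, 213--257.

Plott, C. R. (1967): ``A Notion of Equilibrium and Its Possibility under Majority Rule,'' \emph{American Economic Review}, 57, 787--806.

Rousseeuw, P. J. and I. Ruts (1999): ``The Depth Function of a Population Distribution,'' \emph{Metrika}, 49, 213--244.

Schulze, M. (2011): ``A New Monotonic, Clone-Independent, Reversal Symmetric, and Condorcet-Consistent Single-Winner Election Method,'' \emph{Social Choice and Welfare}, 36, 267--303.

Tideman, T. N. (1987): ``Independence of Clones as a Criterion for Voting Rules,'' \emph{Social Choice and Welfare}, 4, 185--206.

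Tukey, J. W. (1975): ``Mathematics and the Picturing of Data,'' in \emph{Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, vol.~2, 523--531.

Vapnik, V. N. and A. Ya. Chervonenkis (1971): ``On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities,'' \emph{Theory of Probability and Its Applications}, 16, 264--280.

Young, H. P. (1988): ``Condorcet's Theory of Voting,'' \emph{American Political Science Review}, 82, 1231--1244.

\endgroup
\end{document}
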